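\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}

\title[A sign inequality for Pitman nearness]{A short proof of Pitman nearness improvement for order restricted location/scale parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}
A theorem of Garg and Misra (2022) states that an equivariant estimator of an order restricted location/scale parameter is improved, in generalized Pitman nearness (GPN), by truncation at bounds for a conditional median. We prove it by taking expectations in a single inequality between signs. This gives $GPN\ge\frac12$ under the original hypotheses, and the same inequality decides when $GPN>\frac12$. For unique medians, the strict conclusion holds whenever the two one-sided limits of the loss at zero error agree. Without this proviso the original statement can fail, and we determine exactly when it does.

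\medskip\noindent\textbf{Keywords:} Conditional median; Equivariant estimator; Generalized Pitman nearness; Order restriction; Truncation.

\section{\textbf{Introduction}}

Two unknown parameters are often known to be ordered. The typical life of a component under heavy load, for instance, should not exceed its typical life under light load. Ways of using such information in estimation are surveyed by van Eeden (2006). A standard one, due to Brewster and Zidek (1974), is to truncate an equivariant estimator to the range of its conditionally optimal values.

Under the nearness criterion of Pitman (1937), the optimal values are medians. This goes back to Pitman's comparison theorem, and was developed for equivariant estimators by Ghosh and Sen (1989), Nayak (1990), Kubokawa (1991) and Zhou and Nayak (2012). Liu and Zhou (2026, Lemma 1.1) give a recent multivariate version, with a non-strict conclusion. Garg and Misra (2022) combined conditional medians with truncation in a general bivariate model. Their main result is Theorem 3.1.1, for the smaller location parameter. Its companions for the larger location parameter and for the two scale parameters are Theorems 3.2.1, 4.1.1 and 4.2.1.

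Their proof begins with a two-case lemma that compares constant shifts. It then introduces a conditional GPN function, integrates it over three regions, and applies the lemma in two of them. The argument is repeated for scale parameters. Mondal and Patra (2026, Theorem 4.2) and Mondal (2026, Theorem 4.2) follow the same route in other models.

We replace the lemma, the conditional GPN function and the partition by one pointwise inequality, \eqref{key} below. Its left side has mean $2\,GPN-1$, ties included, and its right side has mean zero. The underlying observation is the classical one, also used in the lemma of Garg and Misra: moving towards a median helps whenever the observation falls beyond that median. The idea of looking at the sign of a product of a median-centred error and a difference of estimators is borrowed from the arguments of Pitman (1937) and Ghosh and Sen (1989) for absolute error. Our contribution is the reduction of the truncation theorem to \eqref{key}, together with its case of equality. The latter is needed because the strict inequality in the lemma of Garg and Misra is asserted without argument, and is false for some of the losses they allow.

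Section 2 fixes notation. Section 3 proves the theorem for both location parameters and gives examples. Section 4 deduces the theorem for both scale parameters.

\section{\textbf{Notation, Definitions and Elementary Facts}}

All functions are Borel measurable, and $\sgn 0=0$.

\begin{definition}[Nayak (1990), Kubokawa (1991)]
For a loss $L$ and estimators $\delta_1,\delta_2$, put
\[
GPN(\delta_1,\delta_2;\bt)=P_{\bt}[L(\bt,\delta_1)<L(\bt,\delta_2)]+\tfrac12P_{\bt}[L(\bt,\delta_1)=L(\bt,\delta_2)].
\]
We call $\delta_1$ \emph{nearer} than $\delta_2$ if this is at least $\frac12$ for all $\bt$ and exceeds $\frac12$ for some $\bt$.
\end{definition}

An equivalent form of the defining formula is
\begin{equation}\label{gpn}
2\,GPN(\delta_1,\delta_2;\bt)-1=E_{\bt}\sgn\{L(\bt,\delta_2)-L(\bt,\delta_1)\}.
\end{equation}

\begin{definition}
A \emph{general loss} is a function $W:\R\to[0,\infty)$ that vanishes at $0$, decreases strictly on $(-\infty,0)$ and increases strictly on $(0,\infty)$.
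\end{definition}

No continuity, symmetry or convexity is required. The monotonicity says that
\begin{equation}\label{mono}
W(z-b)<W(z-a)\quad\text{whenever $b$ lies strictly between $a$ and $z$.}
\end{equation}

A median of a continuous distribution function $F$ is a point $m$ with $F(m)=\frac12$. It is unique exactly when $(m-\varepsilon,m)$ and $(m,m+\varepsilon)$ both have positive probability for every $\varepsilon>0$.

\section{\textbf{Improved Estimators for Ordered Location Parameters}}

Let $(X_1,X_2)$ have Lebesgue density $f(x_1-\theta_1,x_2-\theta_2)$, where $f$ is known and $\bt\in\Theta_0=\{(\theta_1,\theta_2):\theta_1\le\theta_2\}$. Fix $i\in\{1,2\}$, and estimate $\theta_i$ under the loss $W(a-\theta_i)$, where $W$ is a general loss. Write
\[
D=X_2-X_1,\qquad Z=X_i-\theta_i,\qquad \lambda=\theta_2-\theta_1 .
\]
The equivariant estimators are $\delta_\psi=X_i-\psi(D)$ with $\psi:\R\to\R$, and the loss of $\delta_\psi$ is $W(Z-\psi(D))$.

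Let $m_\lambda(t)$ be a median of $Z$ given $D=t$. This conditional distribution has a density, so
\begin{equation}\label{med}
P_{\bt}[Z=m_\lambda(D)]=0\qquad\text{and}\qquad E_{\bt}[\sgn(Z-m_\lambda(D))\mid D]=0 .
\end{equation}
Garg and Misra refer to \emph{the} median. We state uniqueness explicitly where it is used.

\subsection{\textbf{The Main Theorem}}

\begin{theorem}\label{main}
Let $l$ and $u$ be functions, possibly taking infinite values, with $l(t)\le m_\lambda(t)\le u(t)$ for all $\lambda\ge0$ and all $t$ at which $m_\lambda$ is defined. Given $\psi$, put $\psi^*=\max\{l,\min\{\psi,u\}\}$. Let $\bt\in\Theta_0$.
\begin{enumerate}
\item[(a)] For every general loss, $GPN(\delta_{\psi^*},\delta_\psi;\bt)\ge\frac12$.
\item[(b)] Suppose that the conditional medians are unique and that
\[
P_{\bt}[l(D)\le\psi(D)\le u(D)]<1 .
\]
Then $GPN(\delta_{\psi^*},\delta_\psi;\bt)>\frac12$ if $W(0-)=W(0+)$, in particular if $W$ is continuous at $0$ or symmetric. The same holds for every general loss if $P_{\bt}[\psi^*(D)\notin\{\psi(D),m_\lambda(D)\}]>0$.
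\end{enumerate}
\end{theorem}

\begin{proof}
Write $\psi,\psi^*,m$ for $\psi(D),\psi^*(D),m_\lambda(D)$.

(a) Truncation to an interval containing $m$ leaves $\psi^*$ between $\psi$ and $m$, endpoints allowed. Hence, for $Z\ne m$,
\begin{equation}\label{key}
\sgn\{W(Z-\psi)-W(Z-\psi^*)\}\ \ge\ \sgn(\psi^*-\psi)\,\sgn(Z-m).
\end{equation}
Indeed, if the right side is $0$, then $\psi^*=\psi$ and the left side is $0$. If the right side is $1$, then $\psi^*$ lies strictly between $\psi$ and $Z$, and the left side is $1$ by \eqref{mono}. Taking expectations and using \eqref{gpn} and \eqref{med} gives $2\,GPN-1\ge0$.

(b) It suffices to show that \eqref{key} is strict with positive probability. The event $\psi^*\ne\psi$ has positive probability; fix a value of $D$ in it. The left side of \eqref{key} equals $1$ for all $Z$ near $m$. When $\psi^*\ne m$, this follows from \eqref{mono} for every general loss. When $\psi^*=m$ and $W(0-)=W(0+)=w$, it follows because, as $Z\to m$,
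\[
W(Z-\psi^*)\to w<W\big(\tfrac12(m-\psi)\big)<W(Z-\psi).
\]
The right side of \eqref{key}, however, equals $-1$ on one side of $m$. Since the median is unique, every one-sided neighbourhood of $m$ has positive conditional probability. Both assertions follow.
\end{proof}

Taking $i=1$ and $i=2$ gives Theorems 3.1.1 and 3.2.1 of Garg and Misra, with the qualification on strictness that Example \ref{jump} shows to be necessary. Constant $\psi$ gives their Corollaries 3.1.2 and 3.2.2. Their Corollaries 3.1.1 and 3.2.1 concern partial truncation, which is covered next.

\begin{corollary}\label{partial}
Let $\xi(t)$ lie between $\psi(t)$ and $\psi^*(t)$ for all $t$, with $\xi(t)\ne\psi(t)$ whenever $\psi^*(t)\ne\psi(t)$. Then (a) and (b) hold with $\xi$ in place of $\psi^*$.
\end{corollary}

\begin{proof}
The proof above uses only that $\psi^*$ lies between $\psi$ and $m$, and that it differs from $\psi$ when $\psi\notin[l,u]$. Both properties hold for $\xi$.
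\end{proof}

\subsection{\textbf{The Exceptional Case and Examples}}

Nothing in this subsection is needed for the proof above. We first settle the one case with unique medians that part (b) leaves open.

\begin{remark}\label{exc}
Suppose that the medians are unique and that $\psi^*=m$ almost surely on $\{\psi^*\ne\psi\}$. Put $h=\psi^*-\psi$. Inequality \eqref{key} can be strict only where its right side is $-1$, that is, where $h\neq0$ and $Z=m-\varepsilon h$ with $\varepsilon>0$. There its left side is the sign of
\[
W((1-\varepsilon)h)-W(-\varepsilon h).
\]
This difference is strictly decreasing for $0<\varepsilon\le1$ and negative for $\varepsilon\ge1$. So \eqref{key} is strict with positive conditional probability exactly when the difference has a positive limit as $\varepsilon\downarrow0$. Therefore $GPN>\frac12$ if and only if the event
\[
\{h>0,\ W(h-)>W(0-)\}\ \cup\ \{h<0,\ W(h+)>W(0+)\}
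\]
has positive probability.
\end{remark}

\begin{example}[The proviso on the loss is necessary]\label{jump}
Let $Z$ and $V$ be independent standard normal variables. Take $i=1$, $X_1=\theta_1+Z$ and $X_2=\theta_2+Z+V$. Then $D=\lambda+V$ is independent of $Z$, so $m_\lambda\equiv0$ and we may take $l=u=0$. Let $\psi\equiv-1$, so that $\psi^*\equiv0$, and let
\[
W(x)=x\quad(x\ge0),\qquad W(x)=1-x\quad(x<0).
\]
Every hypothesis of Theorem 3.1.1 of Garg and Misra holds. But $W(Z)<W(Z+1)$ for $Z\ge0$, and $W(Z)>W(Z+1)$ for $Z<0$. Thus $GPN(\delta_{\psi^*},\delta_\psi;\bt)=\frac12$ for every $\bt$, and $\delta_{\psi^*}$ is not nearer than $\delta_\psi$.

By Remark \ref{exc}, the same failure occurs for every general loss with $W(0-)\ne W(0+)$. One takes $\psi\equiv-h$, where $h$ is small and has the sign of $W(0-)-W(0+)$. Hence the losses with $W(0-)=W(0+)$ are exactly those for which the original statement holds in all models with unique medians.
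\end{example}

\begin{example}[Uniqueness cannot be dropped]
In Example \ref{jump}, let $Z$ instead be uniform on $[-2,-1]\cup[1,2]$. Choose any median $m\in[-1,1]$, set $l=u=m$, and let $\psi$ be another constant in $[-1,1]$. By \eqref{mono}, $\delta_{\psi^*}$ has the smaller loss almost everywhere on one of the two intervals, and $\delta_\psi$ on the other. So $GPN=\frac12$ for every general loss.
\end{example}

\begin{example}[Normal means]
Let $(X_1,X_2)$ be bivariate normal with a known nonsingular covariance matrix. Take $i=1$, and suppose that $\beta=-\operatorname{Cov}(X_1,D)/\operatorname{Var}(D)$ is nonzero. Then $m_\lambda(t)=\beta(\lambda-t)$. Truncating $\psi\equiv0$ to the range of $m_\lambda(t)$ over $\lambda\ge0$ gives $\psi^*(t)=\beta\max\{0,-t\}$. For $t<0<\lambda$, this differs from both $0$ and $m_\lambda(t)$. By Theorem \ref{main}, the restricted maximum likelihood estimator $X_1-\beta\max\{0,-D\}$ is nearer than $X_1$ under every general loss. This conclusion of Garg and Misra (Example 3.1.1) therefore needs no proviso.
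\end{example}

\section{\textbf{Improved Estimators for Ordered Scale Parameters}}

Now let $(X_1,X_2)$ have density $(\theta_1\theta_2)^{-1}f(x_1/\theta_1,x_2/\theta_2)$ on $(0,\infty)^2$, where $0<\theta_1\le\theta_2$. Fix $i\in\{1,2\}$ and use the loss $W(a/\theta_i)$. Here $W:(0,\infty)\to[0,\infty)$ vanishes at $1$, decreases strictly on $(0,1)$ and increases strictly on $(1,\infty)$. Put $D=X_2/X_1$ and $\lambda=\theta_2/\theta_1$. The equivariant estimators are $\delta_\psi=\psi(D)X_i$ with $\psi>0$. Let $m_\lambda(t)$ be a median of $X_i/\theta_i$ given $D=t$.

\begin{theorem}\label{scale}
Let $0\le l\le m_\lambda\le u\le\infty$ for all $\lambda\ge1$, and put $\psi^*=\max\{1/u,\min\{\psi,1/l\}\}$, with $1/0=\infty$ and $1/\infty=0$. Let $0<\theta_1\le\theta_2$.
\begin{enumerate}
\item[(a)] $GPN(\delta_{\psi^*},\delta_\psi;\bt)\ge\frac12$.
\item[(b)] Suppose that the conditional medians are unique and that
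\[
P_{\bt}[1/u(D)\le\psi(D)\le1/l(D)]<1 .
\]
Then the inequality is strict if $W(1-)=W(1+)$, or if
\[
P_{\bt}[\psi^*(D)\notin\{\psi(D),1/m_\lambda(D)\}]>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The pair $(\log X_1,\log X_2)$ follows the model of Section 3, with parameters $\log\theta_1\le\log\theta_2$ and conditional median $\log m_\lambda(D)$. Under the general loss $x\mapsto W(e^x)$, the estimator $\log\delta_\psi=\log X_i-(-\log\psi(D))$ of $\log\theta_i$ incurs the same loss as $\delta_\psi$. Finally, $-\log\psi^*$ is the truncation of $-\log\psi$ to $[\log l,\log u]$. Apply Theorem \ref{main}.
\end{proof}

This gives Theorems 4.1.1 and 4.2.1 of Garg and Misra, with the same qualification on strictness. The change of variables also carries over Corollary \ref{partial}, Remark \ref{exc} and the two counterexamples. Thus their scale corollaries follow as well, and the qualification is again necessary.

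\end{document}
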